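\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\re}{\mathop{\mathrm{Re}}}
\newcommand{\im}{\mathop{\mathrm{Im}}}
\newcommand{\Tr}{\mathop{\mathrm{Tr}}}
\newcommand{\diag}{\mathop{\mathrm{diag}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Spectral Properties of Random Symmetric Pencils without Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study eigenvalues of the pencil $H-zW$, where $H$ is a large real symmetric random matrix and $W$ is a deterministic real symmetric matrix of bounded norm whose spectral distribution has a limit $\nu\ne\delta_0$. We do not assume that $W$ is positive, so the spectrum has both real and non-real parts. For Wigner matrices $H$ with all moments finite, we prove that the real eigenvalues have Wigner-Dyson statistics wherever an explicit density is positive. For Gaussian $H$, we prove that throughout an explicit planar domain the non-real eigenvalues have the local statistics of complex symmetric Gaussian matrices. If $H$ is Gaussian and $\nu$ has no atom at zero, these two regimes account for all but a vanishing fraction of the eigenvalues.
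\end{abstract}
\maketitle

\section{Introduction}

Resonance frequencies of a linear circuit, like buckling loads of an elastic frame, are found from an equation
\begin{equation}\label{pencil}
\det(H-zW)=0
\end{equation}
with two real symmetric $N\times N$ matrices. Its roots $z_j$, counted with multiplicity, are the eigenvalues of the pencil $H-zW$. For a passive circuit $W$ is positive definite, and all roots are real. Elements of negative capacitance, or loads of both signs, can make $W$ indefinite. Real roots may then collide and leave the axis in conjugate pairs.

Fyodorov \cite{F} considered Eq.~(\ref{pencil}) with $W>0$ and $H$ from the Gaussian Orthogonal Ensemble (GOE). Using supersymmetry, he obtained the mean density and found Wigner-Dyson local correlations, whatever $W$ may be. He also indicated an extension to non-Gaussian entries. When $W$ and $W^{-1}$ are bounded, the Gaussian statement now follows rigorously from universality for Wigner-type and correlated matrices \cite{AEK,EKS,LSY}, applied to $W^{-1/2}HW^{-1/2}$. The second half of Ref.~\cite{F} concerns random Laplacians. Their bulk universality was proved by Huang and Landon \cite{HL}, and we do not return to them.

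For indefinite $W$ this reduction to a symmetric matrix is lost. The closest work is that of Feinberg and Riser \cite{FR}, who studied the product of a GUE matrix and a fixed indefinite metric by planar diagrams. For a metric with eigenvalues $\pm1$ they found that a finite fraction of the eigenvalues is real, while the others fill two planar domains. We know of no published theorem on local statistics for a general indefinite $W$. Away from the real axis $H-zW$ is complex symmetric, which suggests the non-Hermitian class AI$^\dagger$ identified numerically in Ref.~\cite{HKKU}. Averages of characteristic polynomials in that class were computed in Ref.~\cite{AAKP}, and the mean density in Ref.~\cite{AFS}.

Our purpose is to remove positivity from the universality theorem and to determine the statistics of both parts of the spectrum.

By a Wigner matrix we mean a real symmetric $H$ with independent centred entries on and above the diagonal. The variables $\sqrt N H_{ij}$ have one fixed law of variance $1$ for $i<j$, and one fixed law of positive variance for $i=j$. All moments are finite. The GOE has density proportional to $\exp(-N\Tr H^2/4)$. About the deterministic real symmetric matrix $W=W_N$ we assume throughout that
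\begin{equation}\label{ass}
\sup_N\|W\|<\infty,\qquad \frac1N\sum_{i=1}^N\delta_{w_i}\to\nu\ne\delta_0 ,
\end{equation}
where $w_i$ are its eigenvalues. We write $\av f=\int f(w)\,d\nu(w)$.

Two densities will appear. They are built from solutions $m(\lambda)$ and $n(r)$, in the open upper half-plane, of
\begin{equation}\label{mn}
\left\langle\frac1{\lambda w+m}\right\rangle=-m\quad(\lambda\in\mathbb R),\qquad
\left\langle\frac1{r w+n}\right\rangle=\bar n\quad(r>0).
\end{equation}
Each equation has at most one such solution (Appendix B). On the real axis put
\begin{equation}\label{rho1}
\rho_1(\lambda)=\frac{\im m}{\pi}\left|\left\langle\frac{w}{|\lambda w+m|^2}\right\rangle\right|,
\end{equation}
with $\rho_1=0$ if $m$ does not exist. For $W>0$ this is the density of Ref.~\cite{F}. In the plane put
\begin{equation}\label{rho2}
{\cal D}=\left\{re^{i\phi}:\ n(r)\mbox{ exists and }|\sin\phi|>\frac{|\re n(r)|}{|n(r)|}\right\},\qquad
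\rho_2(re^{i\phi})=-\frac1\pi\,\frac{d|n|^2}{d(r^2)} .
\end{equation}
We shall see that ${\cal D}$ is open and that $\rho_2>0$ on it.

We say that a sequence of random point sets $\{\zeta_j\}$ converges to a point process if
$\E\sum g(\zeta_{j_1},\dots,\zeta_{j_k})$, summed over distinct indices, tends to its value for that process for every $k$ and every continuous compactly supported $g$. For the limits below this implies convergence in law, because their counting variables have exponential moments.

Let $M$ be complex symmetric with density proportional to $\exp(-N\Tr MM^*/2)$. This is the Gaussian ensemble of class AI$^\dagger$. We denote by $\Pi$ the limit of the eigenvalues of $\sqrt N M$. Appendix A verifies that $\Pi$ exists and has intensity $1/\pi$.

\begin{theorem}
Assume (\ref{ass}), and let $\lambda_N\to\lambda$ be deterministic.

(i) Let $H$ be a Wigner matrix, let $\lambda_N$ be real, and suppose $\rho_1(\lambda)>0$. There is $\delta>0$ such that all eigenvalues in $|z-\lambda|<\delta$ are real with probability $1-O(N^{-D})$ for every $D$. The points $N\rho_1(\lambda)(z_j-\lambda_N)$ converge to the GOE bulk process of unit density.

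(ii) Let $H$ be a GOE matrix and $\lambda\in{\cal D}$. The points $\sqrt{\pi N\rho_2(\lambda)}\,(z_j-\lambda_N)$ converge to $\Pi$.

(iii) Let $H$ be a GOE matrix and $\nu(\{0\})=0$. Then $\int_{\mathbb R}\rho_1+\int_{\cal D}\rho_2=1$, and $\E N^{-1}\sum_j\delta_{z_j}$ converges weakly to $\rho_1\,d\lambda+{\bf 1}_{\cal D}\,\rho_2\,d^2\lambda$. The expected number of real eigenvalues is $N\int_{\mathbb R}\rho_1+o(N)$.
\end{theorem}

For example, $\nu=p\delta_1+(1-p)\delta_{-1}$ gives $\rho_2=1/\pi$ on the set $(\im\lambda)^2(1-|\lambda|^2)>(p-\frac12)^2$. The fraction of real eigenvalues is $|2p-1|$, in agreement with the picture of Ref.~\cite{FR}.

In Sec.~II we describe approximate null vectors of $H-\lambda W$. Part (i) is a short deduction from this description and Ref.~\cite{EKS}. Part (ii), proved in Sec.~III, takes most of the work. There we count invariant subspaces by a Kac-Rice formula and evaluate it by Laplace's method. This plan is in the spirit of Maltsev and Osman \cite{MO} and of the one-eigenvalue formulas of Refs.~\cite{F2,AFS}. Part (iii) is proved in Appendix B.

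\section{Wigner-Dyson universality for real eigenvalues of indefinite pencils}

We first bring the two equations (\ref{mn}) to a common form. For real $\lambda$ write $m=\omega+iq$. For $\lambda\in{\cal D}$, with $n=n(|\lambda|)$, put
\begin{equation}\label{par}
x=|\lambda|^2,\quad y=\im\lambda,\quad b=|\lambda|\re n,\quad c=|n|^2,\quad
\theta=b/y,\quad \omega=i\theta,\quad q=\sqrt{c-\theta^2}.
\end{equation}
The inequality defining ${\cal D}$ says that $q>0$. In both cases define
\[
\Lambda=\begin{pmatrix}\lambda&0\\0&\bar\lambda\end{pmatrix},\quad
p=\begin{pmatrix}\omega&iq\\iq&\bar\omega\end{pmatrix},\quad
K(w)=w\Lambda+p,\quad \sigma(w)=\frac1{|\lambda w+\omega|^2+q^2}.
\]
Then $\sqrt\sigma K$ is unitary, and Eq.~(\ref{mn}) gives
\begin{equation}\label{dyson}
\av\sigma=1,\qquad \av{K^{-1}}=-p .
\end{equation}
For $\lambda\in{\cal D}$ we also have $1/\sigma=xw^2+2bw+c$ and $\av{\sigma w}=0$. In particular $\nu$ is then not a point mass.

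\begin{lemma}\label{null}
Let $H$ be a Wigner matrix. Suppose that $\lambda$ is real and $m(\lambda)$ exists, or that $\lambda\in{\cal D}$. There are events $\Omega_N$, of probability $1-O(N^{-D})$ for every $D$, on which $\|H\|\le3$ and which have the following property. Choose any $H\in\Omega_N$ for each $N$ along a subsequence. Call a bounded sequence of vectors $v$ null if $(H-\lambda W)v\to0$. For null $v,v'$ and continuous $f$:

(a) $v'^*f(W)v-\av{\sigma f}\,v'^*v\to0$;

(b) if $\lambda\in{\cal D}$, then $v'^Tf(W)v\to0$;

(c) if $\lambda\in{\cal D}$ and $(H-\lambda W)u-Wv\to0$ for some bounded $u$, then $v\to0$.
\end{lemma}

For real $\lambda$, part (a) is a relative of eigenstate thermalization for deformed Wigner matrices \cite{CEHK}. Part (c) excludes approximate Jordan chains. The proof uses a Fock-space factorization of the kind used by Lehner \cite{Le}.

\begin{proof}
Truncate the entries of $H$ at $N^{-1/4}$ and recentre them. With the stated probability this changes $H$ by $o(1)$ in norm. Write $H=\sum_\alpha h_\alpha E_\alpha$ with independent standardized $h_\alpha$ and real symmetric $E_\alpha$. Let $\ell=\sum_\alpha E_\alpha\otimes\ell_\alpha$, where $\ell_\alpha$ are free creation operators, so that $\ell_\alpha^*\ell_\beta=\delta_{\alpha\beta}$. Writing $\approx$ for equality up to $o(1)$ in norm, we have
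\begin{equation}\label{fock}
\ell^*f(W)\ell=\E[Hf(W)H]\approx\av f .
\end{equation}

We use the following case of the sharp matrix concentration theorem of Refs.~\cite{BBH,BvH}. If $a$ is a fixed Hermitian matrix, $A_N$ is deterministic and Hermitian, and $\varepsilon>0$, then
\begin{equation}\label{free}
{\rm spec}(A_N+a\otimes H)\subset{\rm spec}\big(A_N+a\otimes(\ell+\ell^*)\big)+[-\varepsilon,\varepsilon]
\end{equation}
with probability $1-O(N^{-D})$. Indeed, the variance parameter of that theorem is bounded here, and its other parameters satisfy $v,\sigma_*=O(N^{-1/2})$ and $R=O(N^{-1/4})$. In particular $\|H\|\le3$ with this probability.

We first prove (a)--(c) with $\ell+\ell^*$ in place of $H$. In (b) we replace $\bar v'$ by an arbitrary sequence $v''$ that is null for $\bar\lambda$.

On pairs of vectors let $K=K(W)$ and $V=\sigma(W)K\ell$. By (\ref{dyson}) and (\ref{fock}),
\begin{equation}\label{fact}
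V^*V\approx1,\qquad (1-V^*)(K-\ell)\approx W\Lambda-\ell-\ell^* .
\end{equation}
Call a bounded sequence $\phi=(\phi_1,\phi_2)$ fixed if $V^*\phi\approx\phi$. Expanding $\|V\phi-\phi\|^2$ shows that then $V\phi\approx\phi$ too. By (\ref{fact}), $(K-\ell)(v,0)$ is fixed, and its second component is $iqv$. Likewise $(K-\ell)(0,v'')$ is fixed, and its first component is $iqv''$.

For fixed $\phi,\phi'$ define the $2\times2$ matrix $G(f)_{\alpha\beta}=\phi_\beta'^*f(W)\phi_\alpha$. Substituting $V\phi$ and $V\phi'$ gives
\[
G(f)\approx\av{\sigma^2fKG(1)K^*}.
\]
Thus any limit point $G$ of $G(1)$ is an average of its unitary conjugates $\sigma KGK^*$ over the probability measure $\sigma\,d\nu$. By strict convexity of the Hilbert-Schmidt norm, $G$ commutes with $K(w)$ on the support of $\nu$. Hence $G(f)\approx\av{\sigma f}G(1)$, and the entry $22$ gives (a). If $\lambda\in{\cal D}$, then $G$ commutes with both $\Lambda$ and $p$, so it is scalar. The entry $21$ gives (b).

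For (c), note that every fixed sequence satisfies $\ell\phi\approx K^*\phi$ and $\ell^*\phi\approx\av{\sigma K}\phi=-p^*\phi$. Consequently
\begin{equation}\label{comp}
(\ell+\ell^*)\phi\approx W\Lambda^*\phi .
\end{equation}
Take $\phi=(K-\ell)(v,0)$. Then $(Wv,0)=WC_0\phi$ for a constant strictly upper triangular matrix $C_0$. Hence $V^*(Wv,0)\approx C_1\phi$, where $C_1=\av{\sigma^2wK^*C_0K}$ is traceless.

Similarly, $V^*C\phi\approx{\cal T}(C)\phi$ for any constant $C$, where ${\cal T}(C)=\av{\sigma^2K^*CK}$. The map ${\cal T}$ preserves the trace and, by the convexity argument, fixes only scalars. We can therefore solve $C-{\cal T}(C)=C_1$. By (\ref{fact}) the sequence
\[
(K-\ell)(u,0)+(Wv,0)+C\phi
\]
is fixed. Apply $\ell+\ell^*-\lambda W$ to its second component and use (\ref{comp}):
\[
iqWv+C_{21}(\bar\lambda-\lambda)W\phi_1\approx0 .
\]
Pair this with $Wv$. Since $\phi_1$ is null for $\bar\lambda$, parts (a) and (b) give $\av{\sigma w^2}\|v\|^2\to0$. This proves (c).

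It remains to return to $H$. After taking real and imaginary parts, each assertion has the following form: a bounded deterministic Hermitian form $F$ tends to zero on all bounded sequences of pairs on which a $2\times2$ block operator ${\cal A}$ tends to zero. Here ${\cal A}$ is affine in $\ell+\ell^*$. Arguing by contradiction, for each $\varepsilon>0$ there is $L$ with $L^2{\cal A}^*{\cal A}\pm F\ge-\varepsilon$ for large $N$. Hence
\[
\begin{pmatrix}t\pm F&L{\cal A}^*\\ L{\cal A}&-1\end{pmatrix},\qquad 2\varepsilon\le t\le\|F\|+1,
\]
has a uniformly bounded inverse. Apply (\ref{free}) on a fine finite grid of $t$. With the stated probability these matrices are all invertible when $H$ replaces $\ell+\ell^*$. Thus $L^2{\cal A}^*{\cal A}\pm F\ge-2\varepsilon$ for $H$. A diagonal choice over $\varepsilon=1/j$ and monomials $f$ defines $\Omega_N$, and polynomial approximation covers continuous $f$.
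\end{proof}

We can now prove part (i). The assumption $\rho_1(\lambda)>0$ means that $m$ exists and $\av{\sigma w}\ne0$. A unit eigenvector $v$ with a non-real eigenvalue satisfies $v^*Wv=0$. By (a), such eigenvalues cannot approach $\lambda$ on $\Omega_N$. This gives the disc in (i).

Label the eigenvalues of $H-(\lambda_N+t)W$, for real $t$, as analytic functions $e_j(t)$ with unit eigenvectors $v_j(t)$. Their derivatives $-v_j^TWv_j$ are bounded. On $\Omega_N$, part (a) gives
\[
e_j'(t)=-\av{\sigma w}+o(1)\qquad\mbox{uniformly for }|t|,|e_j(t)|\le N^{-1/2}.
\]
So the roots $z_j=\lambda_N+O(1/N)$ correspond one to one, with multiplicity, to the eigenvalues $e_j(0)=O(1/N)$, and
\begin{equation}\label{lin}
e_j(0)=\big(\av{\sigma w}+o(1)\big)(z_j-\lambda_N).
\end{equation}

Corollary 2.6 of Ref.~\cite{EKS} applies to a Wigner matrix plus any bounded deterministic real symmetric matrix. It states that all rescaled correlation functions converge to those of the GOE at any energy where the self-consistent density is bounded below. For $H-\lambda_NW$ these densities are uniformly H\"older continuous, and they converge weakly to a free convolution whose density at zero is $q/\pi$. Hence the points $Nqe_j(0)/\pi$ converge to the GOE process.

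In particular their counts in bounded intervals have bounded moments, so the $o(1)$ in (\ref{lin}) does not affect the limit. The complement of $\Omega_N$ contributes $O(N^{k-D})$ to a $k$-point sum. Since $\rho_1=q|\av{\sigma w}|/\pi$, part (i) follows.

\section{Spectral properties of a Gaussian pencil off the real axis}

Now $H$ is a GOE matrix and $\lambda\in{\cal D}$. By symmetry we may take $W$ diagonal and $y>0$. We fix $k$ and a symmetric test function $g\ge0$. The symbol ${\sf C}_N$ denotes positive factors, changing from line to line, that depend \emph{only on $N$ and $k$}. Constants $C,c_0>0$ are independent of $N$, and $|\cdot|$ is the Hilbert-Schmidt norm.

The pair $(b,c)$ is the critical point of the strictly concave function
\[
\Psi(x;b,c)=\av{\log(xw^2+2bw+c)}-c .
\]
Put $\mu_j=\av{\sigma^2w^j}$ and $\Delta=\mu_0\mu_2-\mu_1^2>0$. The Hessian determinant is $4\Delta$. By the implicit function theorem ${\cal D}$ is open, and the critical point persists when $\nu$ and $\lambda$ are replaced by $N^{-1}\sum\delta_{w_i}$ and $\lambda_N$. In this section we use these finite-$N$ averages and parameters, and write $\lambda$ for $\lambda_N$. All of them converge to their limiting values.

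Let $\varphi(x)$ be the critical value of $\Psi$. Then $\varphi'=d$ and $\varphi''=-\tau$, where
\[
d=\av{\sigma w^2}=\frac{1-c}x,\qquad
\tau=\min_{\alpha,\alpha'}\av{\sigma^2(w^2+\alpha w+\alpha')^2}=\frac{1-\mu_2/\Delta}{x^2}.
\]
Both evaluations follow from $xw^2=\sigma^{-1}-2bw-c$. Therefore
\begin{equation}\label{varrho}
\varrho:=\pi\rho_2=d-x\tau=\frac{\mu_2-c\Delta}{x\Delta}.
\end{equation}
This is positive, because $x\mu_2+2b\mu_1+c\mu_0=1$ gives $\mu_2-c\Delta=|\lambda\mu_2+\omega\mu_1|^2+q^2\mu_1^2$.

\medskip\noindent\emph{Counting invariant subspaces.}
Almost surely all roots of (\ref{pencil}) are simple: the discriminant is a polynomial in $H$, and it is nonzero for a suitable diagonal $H$. A set of $k$ eigenvalues $z_1,\dots,z_k$ in the upper half-plane corresponds to a solution of
\[
HU=WUT,\qquad U^*U=1,\qquad U\in\mathbb C^{N\times k},\qquad {\rm spec}\,T=\{z_j\},
\]
unique up to a unitary change of basis. Eigenvectors with distinct eigenvalues are orthogonal for the bilinear form $W$, and $v^TWv\ne0$ at a simple root. Hence $U^*WU=0$, the matrix $B=U^TWU$ is invertible, and $BT$ is symmetric. In particular $Y=(U,\bar U)$ has full rank.

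Let $O$ be a real isometry onto the orthogonal complement of the columns of $Y$. Put
\[
\Gamma=Y^*Y,\quad Y'=(WUT,W\bar U\bar T),\quad H'=O^THO,\quad W'=O^TWO,\quad F=O^TWU ,
\]
and introduce the local variables
\[
T=\lambda+X/\sqrt N,\qquad z_j=\lambda+\zeta_j/\sqrt N,\qquad \beta=\sqrt NB .
\]
For complex symmetric $\beta$ define the measure
\[
d_\beta X=\delta(\beta X-X^T\beta)\,dX={\rm const}\,|\det\beta|^{-2k}d\kappa ,
\]
where $\kappa=\beta X$ runs over complex symmetric matrices.

Let $\Phi(U,T)\ge0$ be independent of the choice of basis and supported where ${\rm spec}\,T$ lies in the upper half-plane. We claim that
\begin{equation}\label{KR}
\E\sum\Phi={\sf C}_N\int dU\,\delta(U^*U-1)\,\delta(U^*WU)\int d_\beta X\;
\Phi\,\frac{e^{-N{\cal S}}\prod_{i,j}|z_i-\bar z_j|}{(\det\Gamma)^{(N+2k+1)/2}}\;\E_{H'}\prod_{j=1}^k|D_j|^2 .
\end{equation}
The sum is over $k$-sets of eigenvalues, $H'$ has density proportional to $e^{-N\Tr H'^2/4}$, and
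\begin{equation}\label{SD}
{\cal S}=\tfrac12\Tr\Gamma^{-1}Y'^*Y'-\tfrac14\Tr(\Gamma^{-1}Y^*Y')^2,\qquad
D_j=\det\begin{pmatrix}z_jW'-H'&F(X-\zeta_j)&\bar F(\bar T-z_j)\\-F^T&\beta&0\\-F^*&0&\bar B\end{pmatrix}.
\end{equation}
Delta functions denote coarea measures on regular level sets.

To prove (\ref{KR}), regard $HU-WUT$ as a function of $T$ and of the column space of $U$. In unitary frames adapted to $U$ and $WU$ the pencil is block triangular. The real Jacobian at a zero is therefore $\prod_j|P(z_j)|^2$, where $P(z)=\det(H-zW)/\det(T-z)$. Thus
\[
\sum\Phi={\sf C}_N\int dU\,\delta(U^*U-1)\,dT\;\delta(HU-WUT)\,\Phi\prod_j|P(z_j)|^2 .
\]
At simple roots the constraint is a submersion, so we may integrate over $H$ first.

Write $Y=O_1R$ with a real isometry $O_1$, so that $|\det R|^2=\det\Gamma$. Passing to the equation $HO_1=Y'R^{-1}$ gives the factor $|\det R|^{-N}$. This equation fixes all blocks of $H$ except $H'$, and their Gaussian weight is $e^{-N{\cal S}}$. It also requires $O_1^TY'R^{-1}$ to be symmetric. Rewriting this requirement as symmetry of $Y^TY'$ gives the factor $|\det R|^{2k-1}$. What remains is
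\[
\delta(BT-T^TB)\,\delta(U^*WUT-T^*U^*WU)=\delta(BT-T^TB)\,\delta(U^*WU)\prod_{i,j}|z_i-\bar z_j|^{-1}.
\]
Finally, a Schur complement in the basis $(U,\bar U,O)$ gives
\[
|P(z_j)|=N^{-k/2}(\det\Gamma)^{-1}|\det(\bar T-z_j)|\,|D_j| .
\]
Multiplying these factors proves (\ref{KR}).

\medskip\noindent\emph{Restricting the integral.}
For $f\in\{1,w,w^2,\sigma,\sigma w,\sigma w^2,\sigma w^3\}$ put
\[
h_f=\sqrt N\,\big(U^*f(W)U-\av{\sigma f}\big),\qquad s_f=\sqrt N\,U^Tf(W)U .
\]
Collect these matrices in a real vector $\xi$. Note that $s_w=\beta$.

Suppose $H\in\Omega_N$ and the $\zeta_j$ are bounded. Choose the basis so that $T$ is upper triangular. The columns of $U$ then satisfy $(H-z_jW)u_j=Wv$ with $v=\sum_{i<j}T_{ij}u_i$. If the earlier columns are null, Lemma~\ref{null}(a) with $f=w^2$ shows that $v$ is bounded. Part (c) gives $v\to0$, so $u_j$ is null too. By induction and parts (a), (b), we have
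\begin{equation}\label{good}
|\xi|+|X|\le\varepsilon_N\sqrt N
\end{equation}
for a deterministic sequence $\varepsilon_N\to0$. We may assume $\varepsilon_N\ge N^{-1/4}$. With an error $o(1)$, we can therefore take $\Phi$ to be $g(\sqrt\varrho\zeta_1,\dots,\sqrt\varrho\zeta_k)$ times the indicator of (\ref{good}).

\medskip\noindent\emph{The average of determinants.}
Let $Z=\diag(\zeta_j)\otimes1_2$, where $\zeta_j$ are the eigenvalues of $X$, and let $Sp(k)\subset U(2k)$ be the compact symplectic group. Define
\begin{equation}\label{calF}
{\cal F}(\beta,X)=\left|\int_{Sp(k)}e^{\frac12\Tr ZS\bar ZS^*}R(S)\,dS\right|,\qquad
R(S)^2=\det\begin{pmatrix}\beta&iS(\bar X-\bar Z)\\ iS^*(X-Z)&\bar\beta\end{pmatrix}.
\end{equation}
The blocks act on $\mathbb C^k\otimes\mathbb C^{2k}$, with $\beta,X$ on the first factor and $Z,S$ on the second. The root $R$ is to be real-analytic in $S$. The next proof shows that it exists. It is unique up to sign because $Sp(k)$ is connected.

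\begin{lemma}\label{dets}
Put ${\cal E}=\prod_i\sigma(w_i)^{-k}\exp\big(-Nkc+2\sqrt N d\re\bar\lambda\sum_j\zeta_j\big)$. For a suitable ${\sf C}_N$, the ratio $\E_{H'}\prod_j|D_j|^2/({\sf C}_N{\cal E})$ is at most $C(1+|X|+|\beta|)^C$ on the support of $\Phi$. Uniformly for bounded $X,\beta$ on that support, it equals
\begin{equation}\label{ferm}
q^{2k}y^k\Delta^{k^2+k/2}\varrho^{k^2}\,e^{-\tau\re\bar\lambda^2\sum\zeta_j^2}\,
{\cal F}\big(q\beta/\sqrt\varrho,\sqrt\varrho X\big)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
We use the duality between orthogonal and symplectic Gaussian ensembles \cite{BH,De}. Let $J=1_{2k}\otimes\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Let $Q$ be a $4k\times4k$ Hermitian matrix with $JQ$ antisymmetric and with density proportional to $e^{-N\Tr Q^2/4}$. For complex symmetric $A_1,\dots,A_{2k}$,
\[
\E_{H'}\prod_a\det(A_a-H')=\E_Q\det\Big(\bigoplus_a1_2\otimes A_a+iQ\otimes1\Big)^{1/2},
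\]
where the root is the Pfaffian polynomial equal to $\prod\det A_a$ at $Q=0$. Indeed, write both sides as Berezin integrals over a matrix $\chi$ with $4k$ columns. The two Gaussian averages give $\exp[\Tr(\chi J\chi^T)^2/4N]$ and $\exp[-\Tr(\chi^T\chi J)^2/4N]$, which are equal.

Apply this to the Schur complements in $D_j$ and $\bar D_j$. We obtain
\[
\E_{H'}\prod_j|D_j|^2=\E_Q{\cal P}(Q),\qquad {\cal P}^2=\det{\cal B},
\]
with a polynomial ${\cal P}$. The matrix ${\cal B}$ has the borders in (\ref{SD}) and their conjugates, each taken twice. Its main block is the compression by $O$ of
\[
{\cal K}=\bigoplus_{i=1}^N{\cal K}_i,\qquad {\cal K}_i=w_i\diag\big(\lambda+Z/\sqrt N,\ \bar\lambda+\bar Z/\sqrt N\big)+iQ .
\]

We first locate the main contribution. For $\eta\in\{0,1/N\}$ put $M_i=\sigma(w_i)({\cal K}_i{\cal K}_i^*+\eta^2)$. Since $\av\sigma=1$ and $\av{\sigma w}=0$,
\[
\sum_i\Tr M_i=N\Big(4d\sum_j|z_j|^2+\Tr Q^2+4k\eta^2\Big).
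\]
It follows that
\[
e^{-N\Tr Q^2/4}\det({\cal KK}^*+\eta^2)^{1/4}\le C{\cal E}\exp\Big[-\frac14\sum_i(\Tr M_i-\log\det M_i-4k)\Big].
\]
Each summand is at least $c_0\min(|M_i-1|^2,|M_i-1|)$. Writing $\Lambda$ also for $\Lambda\otimes1_{2k}$, we have
\[
M_i-1=\sigma(w_i)\big[(Q^2-c)+w_i(iQ\Lambda^*-i\Lambda Q-2b)\big]+O\big((1+|Q|)/\sqrt N\big).
\]
Because $\Delta>0$, the mean square of the leading term controls both matrices in round brackets. The second is $2y\diag(Q_{11}-\theta,-Q_{22}-\theta)$. The first then controls $Q_{12}Q_{12}^*-q^2$. For large $Q$ each summand is at least $c_0|Q|^2$. Hence
\begin{equation}\label{dom}
e^{-N\Tr Q^2/4}\det({\cal KK}^*+\eta^2)^{1/4}\le C{\cal E}e^{-c_0N\,{\rm dist}(Q,\Sigma)^2},\qquad
\Sigma=\left\{\begin{pmatrix}\theta&qS\\qS^*&-\theta\end{pmatrix}:S\in Sp(k)\right\}.
\end{equation}

In an orthonormal basis, ${\cal B}$ and ${\cal K}$ differ in only $8k^2$ rows and columns. Interlacing of singular values gives
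\[
|\det{\cal B}|\le[CN(1+|Q|+|X|+|\beta|)]^C\det({\cal KK}^*+N^{-2})^{1/2}.
\]
By (\ref{dom}), the complement of any fixed neighbourhood of $\Sigma$ is negligible.

In a small complex neighbourhood of $\Sigma$ the inverse of ${\cal K}$ is bounded. There ${\cal R}={\cal P}/\prod_i\det{\cal K}_i^{1/2}$ is holomorphic, and interlacing bounds it by $C(1+|X|+|\beta|)^C$. With (\ref{dom}), this proves the upper bound in the lemma. The factor ${\sf C}_N$ includes the normalization of $Q$ and the power $N^{-{\rm codim}\,\Sigma/2}$.

Next we compute ${\cal R}$ on $\Sigma$ for bounded $X,\beta$. Put
\[
g_j=\av{\sigma w^jK^{-1}}=\mu_{j+1}\Lambda^*-\mu_jp,\qquad G=g_2-g_1g_0^{-1}g_1 .
\]
We have $e_0:=\det g_0=\mu_0-x\Delta>0$ and $\det g_1=\mu_2-c\Delta=x\Delta\varrho$. The identities $\Lambda g_{j+1}+pg_j=g_{j+1}\Lambda+g_jp=\av{\sigma w^j}$ give
\[
G=-\Lambda^{-1}g_0^{-1}g_1=-\Lambda^{-1}(g_0^{-1}-p)\Lambda^{-1},\qquad
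\det G=\frac{\Delta\varrho}{e_0},\qquad G_{12}=G_{21}=-\frac{iq\Delta}{e_0}.
\]

By (\ref{good}), compression multiplies $\det{\cal K}$ by
$\det(Y^*{\cal K}^{-1}Y)(\det\Gamma)^{-4k}=e_0^{4k^2}+o(1)$. The inverse of the compression is
${\cal K}^{-1}-{\cal K}^{-1}Y(Y^*{\cal K}^{-1}Y)^{-1}Y^*{\cal K}^{-1}$.
Using (\ref{good}) again, the Schur complement of the main block in ${\cal B}$ is, up to $o(1)$ and a reordering,
\[
\begin{pmatrix}
\beta&0&-2iyG_{11}&G_{12}S(\bar X-\bar Z)\\
0&0&-2iyG_{21}S^*&G_{22}(\bar X-\bar Z)\\
G_{11}(X-Z)&2iyG_{12}S&0&0\\
G_{21}S^*(X-Z)&2iyG_{22}&0&\bar\beta
\end{pmatrix}.
\]
Each block has size $2k^2$. Eliminating the two middle block rows and columns gives the factor $(2yq\Delta/e_0)^{4k^2}$. The remaining diagonal blocks are $\beta,\bar\beta$. The remaining off-diagonal blocks are $-i(\varrho/q)S(\bar X-\bar Z)$ and $-i(\varrho/q)S^*(X-Z)$. Therefore
\begin{equation}\label{pref}
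{\cal R}^2=(4y^2\Delta^2\varrho)^{2k^2}R(S)^2+o(1),
\end{equation}
with $R^2$ evaluated at $(q\beta/\sqrt\varrho,\sqrt\varrho X)$. By Montel's theorem, any sequence with convergent $X,\beta$ has a subsequence on which ${\cal R}$ converges near $\Sigma$ to a holomorphic function. This supplies the analytic root $R$.

It remains to integrate in the directions normal to $\Sigma$. After conjugation by $\diag(1,S)$, write
\[
Q=\begin{pmatrix}\theta&q\\q&-\theta\end{pmatrix}+\frac1{\sqrt N}\begin{pmatrix}V_1&V_3\\V_3&V_2\end{pmatrix}.
\]
Each $V_a$ runs over the $k(2k-1)$-dimensional space of quaternion Hermitian matrices, and $\bar Z$ is replaced by $Z'=S\bar ZS^*$. The volume element is ${\sf C}_Nq^{k(2k+1)}(1+o(1))\,dV\,dS$.

The base point has scalar blocks. To second order, the exponent is therefore $\frac N2\Tr$ of the Taylor polynomial of the scalar function
\[
\av{\log[(wz+iq_1)(wz'+iq_2)+q_3^2]}-\tfrac12(q_1^2+q_2^2)-q_3^2
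=\Psi(zz';b',c')-\tfrac12(q_1+q_2)^2,
\]
where $2b'=i(zq_2+z'q_1)$ and $c'=q_3^2-q_1q_2$. At the base point the map $(q_1,q_2,q_3)\mapsto(q_1+q_2,b',c')$ has Jacobian $-2qy$. So the Hessian determinant has modulus $16q^2y^2\Delta$, and the stationary value is $\varphi(zz')$.

Expand this value using $\varphi'=d$, $\varphi''=-\tau$ and (\ref{varrho}). The Gaussian integral over $V$, justified by (\ref{dom}), gives
\[
{\sf C}_N{\cal E}\,q^{k(2k+1)}(q^2y^2\Delta)^{-k(2k-1)/2}\exp\Big(\frac\varrho2\Tr ZZ'-\tau\re\bar\lambda^2\sum_j\zeta_j^2\Big),
\]
up to a phase independent of $S$. Multiply by the root of (\ref{pref}) and integrate over $S$. The original average is nonnegative, so we may take the modulus. This gives (\ref{ferm}) along every subsequence considered, and proves the lemma.
\end{proof}

\medskip\noindent\emph{The integral over $U$.}
Give the entries $U_{ia}$ independent circular Gaussian laws of variance $\sigma(w_i)/N$, and call their joint law $P_N$. On the constraint set of (\ref{KR}),
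\[
e^{-Nx\Tr U^*W^2U}dU={\sf C}_N\,e^{Nkc}\prod_i\sigma(w_i)^k\,P_N(dU).
\]
Put $L=\bar\lambda X+\lambda X^*$, so that $N(TT^*-x)=\sqrt NL+XX^*$. The off-diagonal blocks of $\Gamma$ are $s_1/\sqrt N$ and its conjugate. Taylor expansion under (\ref{good}) gives
\begin{multline}\label{bos}
-N{\cal S}-\frac{N+2k+1}2\log\det\Gamma+Nx\Tr U^*W^2U\\
=-\sqrt Nd\Tr L-d|X|^2-\Tr h_{w^2}L+{\cal Q}+O(\varepsilon_N)(|\xi|^2+|X|^2),
\end{multline}
where
\[
{\cal Q}=(c-\tfrac12)|s_1|^2+\tfrac x2|s_w|^2+\re\big(\lambda^2\Tr\bar s_1s_{w^2}\big).
\]
The normalization of $P_N$ and the first term on the right of (\ref{bos}) cancel ${\cal E}$ exactly.

Under $P_N$, the central limit theorem gives a Gaussian limit $\xi_\infty$ for $\xi$. In this limit the $h$ and $s$ variables are independent, the $s$ variables are circular, and
\[
\E(h_f)_{ab}\overline{(h_{f'})_{ab}}=\av{\sigma^2ff'},\qquad
\E(s_f)_{ab}\overline{(s_{f'})_{ab}}=(1+\delta_{ab})\av{\sigma^2ff'} .
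\]
We first evaluate the limiting integrals, and then justify the passage to the limit.

The density of $(h_1,h_w)$ at zero is ${\rm const}\,\Delta^{-k^2/2}$. Given $h_1=h_w=0$, the mean of $e^{-\Tr h_{w^2}L}$ is $e^{\tau|L|^2/2}$. Moreover
\begin{equation}\label{canc}
-d|X|^2+\tfrac\tau2|L|^2=-\varrho|X|^2+\tau\re\bar\lambda^2\sum_j\zeta_j^2 .
\end{equation}
The last term cancels the exponential in (\ref{ferm}).

In an orthonormal basis of symmetric matrices, $(s_1,s_w,s_{w^2})/\sqrt2$ splits into $k(k+1)/2$ independent triples $(a_0,a_1,a_2)$ with $\E a_i\bar a_j=\mu_{i+j}$. Each contributes
\[
{\cal Q}_1=(2c-1)|a_0|^2+x|a_1|^2+2\re(\lambda^2\bar a_0a_2)
\]
to ${\cal Q}$. The variable $a=ca_0+2ba_1+xa_2$ is standard Gaussian and independent of $(a_0-a,a_1)$. Holding this pair fixed, change the variable $a$ to $a'=a-(\bar\lambda/\lambda)a_0$. The real Jacobian is $4y^2/x$. With $\tilde a=a_0-a+a'=(1-\bar\lambda/\lambda)a_0$, direct expansion gives
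\[
{\cal Q}_1-|a|^2=-|a'|^2+q^2|\tilde a|^2+|\omega\tilde a+\lambda a_1|^2 .
\]
Under the new weight $e^{-|a'|^2}$, the pair $(\tilde a,a_1)$ has covariance $\mu=(\mu_{i+j})_{i,j=0}^1$.

Let $A>0$ be the matrix of the last two terms. Then $\Tr\mu A=\av\sigma=1$ and $\det\mu A=xq^2\Delta$. So both eigenvalues of $\mu A$ lie in $(0,1)$, and $\det(1-\mu A)=xq^2\Delta$. It follows that
\begin{equation}\label{sym}
\E e^{\cal Q}=(4y^2q^2\Delta)^{-k(k+1)/2}<\infty .
\end{equation}
After tilting by $e^{\cal Q}$, the variance of $a_1$ is $(\mu_2/\Delta-c)/(xq^2)=\varrho/q^2$. Thus the tilted density of $\beta$ is proportional to $\exp(-q^2|\beta|^2/2\varrho)$.

To justify the limit, let $P_N^\beta$ be the law of $\xi$ weighted by $\delta(h_1)\delta(h_w)\delta(s_w-\beta)$. Tilt $P_N$ by $e^{t\cdot\xi}$ with $|t|=o(\sqrt N)$. The rows of $U$ remain independent centred real Gaussian vectors, with covariance comparable to $1/N$. The characteristic function of $(h_1,h_w,s_w)$ at $u=(u_1,u_2,u_3)$ then has modulus at most
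\[
\prod_i\Big[1+\frac{c_0}N\big(|u_1+w_iu_2|^2+w_i^2|u_3|^2\big)\Big]^{-1/4}\le(1+c_0|u|^2/N)^{-c_0N}.
\]
The last bound holds, with a smaller $c_0$, because $W$ is bounded and $\nu$ is not a point mass.

Fourier inversion now shows that the weighted laws depend continuously on the three levels. They therefore disintegrate the coarea measure in (\ref{KR}), whose constraints are regular under (\ref{good}). It also shows that the Laplace transform of $P_N^\beta$ converges to its Gaussian counterpart, and that, uniformly in $\beta$,
\begin{equation}\label{mgf}
\int e^{t\cdot\xi}dP_N^\beta\le C\exp\big(\tfrac12t\cdot{\cal C}t+o(1)|t|^2\big),\qquad |t|=O(\varepsilon_N\sqrt N).
\end{equation}
Here ${\cal C}$ is the covariance of $\xi_\infty$, which may be degenerate.

Integrate (\ref{mgf}) against a Gaussian $t$ of covariance $({\cal C}+\varepsilon)^{-1}$, restricted to $|t|\le C_\varepsilon\varepsilon_N\sqrt N$. For $|\xi|\le\varepsilon_N\sqrt N$ the restriction loses at most a factor $2$. Hence, for every $\varepsilon>0$ and large $N$,
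\begin{equation}\label{ui}
\int_{|\xi|\le\varepsilon_N\sqrt N}\exp\big(\tfrac12\xi\cdot({\cal C}+\varepsilon)^{-1}\xi\big)\,dP_N^\beta\le C_\varepsilon .
\end{equation}
If the exponential of a quadratic form in $\xi_\infty$ has finite mean, then for small $\varepsilon$ that form is at most the exponent in (\ref{ui}) minus $c_0|\xi|^2$.

On $h_1=h_w=0$ we may replace $h_{w^2}$ by the combination $h=h_{w^2}+\alpha h_w+\alpha'h_1$ of variance $\tau$. By (\ref{canc}), for small $\varepsilon'>0$,
\[
-d|X|^2-\Tr hL\le C-\frac\varrho2|X|^2+\frac{|h|^2}{2(\tau+\varepsilon')}.
\]
By (\ref{sym}), the preceding remark applies to ${\cal Q}+|h|^2/[2(\tau+\varepsilon')]$. It also absorbs the error in (\ref{bos}) and the polynomial in Lemma~\ref{dets}. So the integrand is uniformly integrable in $\xi$, and its $\xi$-integral is at most $Ce^{-c_0(|\beta|^2+|X|^2)}$.

This bound is integrable for $d\beta\,d_\beta X$. Indeed, if $\beta_i$ are the singular values of $\beta$, the $X$-integral gives $C\prod_{i<j}(\beta_i^2+\beta_j^2)^{-1}$. The measure $d\beta$ supplies the compensating factor $\prod_{i<j}|\beta_i^2-\beta_j^2|$. Dominated convergence is now justified.

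\medskip\noindent\emph{Cancellation of the parameters.}
Pass to the variables $q\beta/\sqrt\varrho$ and $\sqrt\varrho X$. This multiplies $d_\beta X$ by $q^{k^2-k}\varrho^{-k^2}$. The factors that depend on $W$ or $\lambda$ come from $\prod|z_i-\bar z_j|$, the density of $(h_1,h_w)$, Eq.~(\ref{sym}), this rescaling, and Eq.~(\ref{ferm}). In that order, their product is
\[
y^{k^2}\cdot\Delta^{-k^2/2}\cdot(y^2q^2\Delta)^{-k(k+1)/2}\cdot q^{k^2-k}\varrho^{-k^2}\cdot q^{2k}y^k\Delta^{k^2+k/2}\varrho^{k^2}=1 .
\]
We have proved that
\begin{equation}\label{main}
\E\sum g(\sqrt\varrho\zeta_{j_1},\dots,\sqrt\varrho\zeta_{j_k})={\sf C}_NI_k(g)+o(1+{\sf C}_N),
\end{equation}
where
\begin{equation}\label{Ik}
I_k(g)=\int d\beta\int d_\beta X\;e^{-|\beta|^2/2-|X|^2}\,{\cal F}(\beta,X)\,g({\rm spec}\,X).
\end{equation}
Neither ${\sf C}_N$ nor $I_k$ depends on $W$ or $\lambda$. For invertible $\beta$, the function ${\cal F}$ tends to $|\det\beta|^{2k}$ as $X\to0$. Hence $I_k(g)>0$ whenever $g(0)>0$.

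One example now identifies the limit. Take $W$ to be an independent GOE matrix. For the semicircle law, Eq.~(\ref{mn}) gives $n=i(1+r^2)^{-1/2}$. Thus ${\cal D}=\mathbb C\setminus\mathbb R$ and $\varrho=(1+r^2)^{-2}$. We take $\lambda=i$.

Equation (\ref{main}) holds for every sequence obeying (\ref{ass}). It is therefore uniform on sets of $W$ where $\|W\|\le3$ and the spectral distribution tends uniformly to the semicircle. Such sets can be chosen with probability $1-O(N^{-k-1})$, so we may average (\ref{main}) over $W$.

The matrix $M=(H-iW)/\sqrt2$ has the complex symmetric Gaussian law, and
\[
\sqrt2\,(H-zW)=(1-iz)M+(1+iz)\bar M .
\]
At $z=i+2\zeta/\sqrt N$ this is proportional to $M+(i\zeta+o(1))\bar M/\sqrt N$. By Lemma~\ref{ref} in Appendix A and rotation invariance of $\Pi$, the averaged left side of (\ref{main}) converges to its value for $\Pi$. Hence ${\sf C}_N$ converges, and every pencil in part (ii) has this same limit. This proves (ii).

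\section{Conclusion}

Positivity of $W$ is not needed for Wigner-Dyson statistics. Under (\ref{ass}), it is enough that zero lie in the bulk of $H-\lambda W$ and that the mean level velocity $\av{\sigma w}$ not vanish. For Gaussian $H$, the non-real eigenvalues in ${\cal D}$ form a second universal family. Its $k$-point correlations are given, up to normalization, by Eq.~(\ref{Ik}).

We have not proved parts (ii) and (iii) for non-Gaussian entries. Nor have we treated the boundary of ${\cal D}$ or the zeros of $\rho_1$, which include the points where the two families meet.

\appendix
\section{A digression on complex symmetric Gaussian matrices}

Write $M=\bar V_0sV_0^*$, where $V_0$ is Haar distributed on $U(N)$ and independent of $s=\diag(s_1\le\dots\le s_N)$. The singular values have density proportional to
\begin{equation}\label{lag}
\prod_js_je^{-Ns_j^2/2}\prod_{i<j}|s_i^2-s_j^2| ,
\end{equation}
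the same as for a real $N\times(N+1)$ Gaussian matrix with entries of variance $1/N$. Put $t_j=Ns_j$. We need two known facts.

First, $(t_1,t_2,\dots)$ converges in finite-dimensional distributions to a positive, strictly increasing sequence \cite{RR}. Second, $\mathbb P(t_j\le\alpha j)\le(\alpha/\alpha_0)^{c_0j^2}$ for $\alpha\le\alpha_0$, with absolute constants $\alpha_0,c_0>0$. This is Szarek's bound \cite{Sz} for square matrices, and adding a column only increases singular values.

The $j$th term of $L=\sum_j\log^+(\alpha_0j/t_j)$ thus has subexponential norm $O(j^{-2})$. Hence $\E e^{c_0L}\le C$ uniformly in $N$, with a smaller $c_0$.

Let $G$ be an infinite complex symmetric matrix with independent circular Gaussian entries and $\E|G_{ij}|^2=1+\delta_{ij}$. Take it independent of the limiting sequence $t$, and write $t_I=\prod_{i\in I}t_i$.

\begin{lemma}\label{ref}
The zeros of $\det(M-\zeta/\sqrt N)$ and those of $\det(M-\zeta\bar M/\sqrt N)$ both converge to the zero set $\Pi$ of the random entire function
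\begin{equation}\label{entire}
f(\zeta)=\sum_{I\ {\rm finite}}(-\zeta)^{|I|}\,\frac{\det G_{II}}{t_I}.
\end{equation}
The process $\Pi$ is invariant under rotations and conjugation. Its count in any disc has a finite exponential moment.
\end{lemma}

\begin{proof}
We expand in orthogonal minors, as in Ref.~\cite{BCG}. We may assume that $s_N\le4$ and $N^{-1}\sum s_j^2\to1$, since the exceptional probability can be made smaller than any power of $N$. Condition on $s$.

Put $V=V_0^TV_0$. After division by $\det M$, both determinants take the form (\ref{entire}), with $G$ replaced by $G_N=\sqrt NV$ or by $G_N=\sqrt NVsV$. Call the resulting polynomial $f_N$.

Each fixed $l\times l$ corner of $G_N$ converges in law to that of $G$. For $\sqrt NV$, represent the first $l$ columns of $V_0$ by orthonormalized Gaussian vectors and apply the central limit theorem. For $\sqrt NVsV$, consider the lower $(N-l)\times l$ block of $V$. It is left-invariant under $U(N-l)$, and its Gram matrix tends to $1$. So it has the same Gaussian representation, and the central limit theorem applies with weights $s_j$.

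For unit vectors $a,a'$, concentration on $U(N)$ gives $\mathbb P(|a^TVa'|>u)\le Ce^{-c_0Nu^2}$. A net argument then gives, for $|I|=|J|=j$,
\[
\E|\det V_{IJ}|^4\le\E\|V_{IJ}\|^{4j}\le(Cj/N)^{2j}.
\]
The law of $V$ is invariant under $V\mapsto DVD$ for diagonal unitary $D$. Hence the minors $\det V_{II}$ are orthogonal in $L^2$.

In the second case $\det(VsV)_{II}=\sum_Js_J(\det V_{IJ})^2$. Two terms are orthogonal unless their multisets $I+J$ agree, and at most $4^j$ pairs share a multiset. Also $\sum_{|J|=j}s_J^2\le(CN/j)^j$. In both cases we obtain, for arbitrary coefficients $a_I$,
\begin{equation}\label{L2}
\E\Big|\sum_{|I|=j}a_I\det(G_N)_{II}\Big|^2\le(Cj)^j\sum_I|a_I|^2 .
\end{equation}
The same bound holds for $G$.

Now $t_I^{-1}\le e^L\prod_{i\in I}(\alpha_0i)^{-1}$, and $\sum_{|I|=j}\prod_{i\in I}i^{-2}=\pi^{2j}/(2j+1)!$. Therefore
\[
\E\Big[\sup_{|\zeta|\le R}|f_N|^2\,\Big|\,s\Big]\le C_Re^{2L}.
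\]
For the terms with $I\not\subset\{1,\dots,l\}$, the constant tends to zero as $l\to\infty$, uniformly in $N$. Thus (\ref{entire}) is well defined, and $f_N\to f$ in law, locally uniformly. Since $f(0)=1$, Hurwitz's theorem gives convergence of the zeros in law.

If $f_N$ has ${\cal N}$ zeros in $|\zeta|\le R$, Jensen's formula gives $e^{\cal N}\le\sup_{|\zeta|\le eR}|f_N|$. So $\E e^{c_0{\cal N}}$ is bounded on the event considered, and all correlation functions converge. The symmetries of $\Pi$ follow from those of $G$.
\end{proof}

We also need the intensity of $\Pi$. For $k=1$ we have ${\cal F}=|\beta|^2e^{|X|^2}$, so Eq.~(\ref{Ik}) shows that the intensity is a constant $a$. Apply part (ii) to a deterministic $W$ with semicircular $\nu$. Since $\lambda_N$ is arbitrary, the convergence is locally uniform in ${\cal D}$. There are at most $N$ eigenvalues, so $a\int\varrho\,d^2\lambda=\pi a\le1$.

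For the reverse inequality, Eq.~(\ref{lag}) shows that $t_1$ has density $te^{-t^2/2}$ and is independent of the differences $t_j^2-t_1^2$. This persists in the limit. Let $t_1\to0$ with these differences fixed. By (\ref{L2}), $f(t_1\zeta)\to1-\zeta G_{11}$ locally uniformly in probability. Substituting $t_1=\varepsilon u$ and using Fatou's lemma, we get
\[
\pi a\ge\liminf_{\varepsilon\to0}\varepsilon^{-2}\,\mathbb P(f\mbox{ has a zero in }|\zeta|<\varepsilon)
\ge\int_0^\infty u\,\mathbb P(|G_{11}|>u)\,du=1 .
\]
Hence $a=1/\pi$.

\section{A digression on the total mass of the two densities}

If $\nu$ is a nonzero point mass, then ${\cal D}$ is empty and $\rho_1$ is a semicircle of mass one. Assume otherwise. We first extend $m(r)$ and $n(r)$ to all $r>0$, using Biane's curve \cite{Bi}. Negative arguments are covered by $m(-r)=-\overline{m(r)}$, which also shows that $\rho_1$ is even.

For real $a$, let $v(a)$ be the least $v\ge0$ with $\av{|rw+a+iv|^{-2}}\le1$. At $u=a+iv(a)$ we have
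\[
\av{(rw+u)^{-1}}=h(a)-iv(a),\qquad h(a)\in[-1,1].
\]
Apply the Cauchy-Schwarz inequality to the difference of two such averages. Since $\nu$ is not a point mass, it gives $|h(a)-h(a')|<|a-a'|$ for $a\ne a'$.

So $a+h(a)$ and $a-h(a)$ are strictly increasing, and each has one zero. The corresponding points $u$ are $m$ and $n$, which may now be real. Every non-real solution of (\ref{mn}) lies on this curve, which proves the uniqueness stated in the Introduction. Comparing the two functions at $a=0$, we see that
\[
\epsilon:={\rm sgn}\re n=-{\rm sgn}\re m,\qquad\mbox{and}\quad m=n\mbox{ if }\epsilon=0 .
\]
Both $m$ and $n$ are continuous in $r$, by uniqueness and the $L^2$ bound on $(rw+u)^{-1}$. Where they are non-real, they are real-analytic by the implicit function theorem.

Now assume $\nu(\{0\})=0$. Put $A(u)=\av{\arg(rw+u)}$, with arguments in $[0,\pi]$. Let $c=|n|^2$ and $\alpha=\min(\arg n,\pi-\arg n)$, and define
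\[
{\cal M}_1=-\frac{2\epsilon}\pi\Big(A(m)+\frac12\im m^2\Big),\qquad
{\cal M}_2=\frac2\pi\big(\epsilon A(n)-c\alpha\big),\qquad {\cal M}={\cal M}_1+{\cal M}_2 .
\]
The function ${\cal M}$ is continuous, including at points where $\epsilon$ changes.

As $r\to0$ we have $m\to i$ and $|n|\to1$, so ${\cal M}\to-1$. As $r\to\infty$, the functions $(rw+m)^{-1}$ and $(rw+n)^{-1}$ tend to zero $\nu$-almost everywhere and are bounded in $L^2$. Hence $m,n\to0$. Also $A(m)$ and $A(n)$ both tend to $\pi\nu(w<0)$. So ${\cal M}\to0$.

We claim that the increments of ${\cal M}$ are bounded by the mass of $\rho_1$ and $\rho_2$ in the corresponding annulus. Consider first an interval on which $\epsilon\ne0$. Where $m$ or $n$, respectively, is non-real, differentiation with the help of (\ref{mn}) gives
\[
{\cal M}_1'=2\rho_1(r),\qquad {\cal M}_2'=-\frac2\pi\alpha c'=4\alpha r\rho_2 .
\]
For the second identity we used $dA(n)=c\,d\arg n$. These are exactly the two masses per unit radius, because ${\cal D}$ meets the circle of radius $r$ in arcs of total angle $4\alpha$.

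Where $m$ or $n$ is real, the corresponding ${\cal M}_j$ equals $\pm2\nu(w<t)$ for some $t$ with $\av{(w-t)^{-2}}<\infty$. At such $t$ the distribution function of $\nu$ has derivative zero. These values of ${\cal M}_j$ therefore form a Lebesgue null set. By the intermediate value theorem, the increment of ${\cal M}_j$ is at most the integral of its derivative over the remaining open set.

Near a point with $\epsilon=0$ and $n\ne0$, both $m$ and $n$ are analytic. Either that zero of $\epsilon$ is isolated, or $\epsilon=0$ nearby. In the latter case ${\cal M}'=-c'=2\pi r\rho_2$, again the correct mass. This proves the claim as long as $n\ne0$. If $n$ vanishes somewhere, we stop at the first such radius, where ${\cal M}=0$ already. In every case
\[
\int_{\mathbb R}\rho_1+\int_{\cal D}\rho_2\ge1 .
\]

Parts (i) and (ii) hold for arbitrary sequences $\lambda_N$, hence locally uniformly. Since $\Pi$ has intensity $1/\pi$, they identify the limiting mean eigenvalue distribution on compact subsets of $\{\rho_1>0\}$ and of ${\cal D}$. The pencil has at most $N$ eigenvalues, so the total mass equals one and no mass is left elsewhere. This proves (iii).

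\end{document}
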